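# Optimal rates for the estimation of time-dependent quantiles in a simulation model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the quantile curve of $Y_t=m(t,X_t)$, $t\in[0,1]$, can be recovered in the supremum norm from $n$ evaluations of $m$. The law of each $X_t$ is known, the quantile curve is Hölder smooth, and the distribution functions cross the quantile level at a linear speed. We first determine the minimax rate when a surrogate of known accuracy is given. We then assume that $m$ itself is Hölder smooth, that the inputs have bounded densities on a cube, and that a nondegeneracy condition holds. In this case a multilevel estimate improves on the importance sampling rate of Heimrich, Kohler and Kristl by a power of $n$, for every dimension and all orders of smoothness. Its rate is minimax optimal, including the logarithmic factor, except in two cases where a logarithmic gap remains.

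*AMS classification:* Primary 62G05; secondary 62G20, 65C05.

*Key words and phrases:* Quantile estimation, importance sampling, multilevel Monte Carlo, minimax rate of convergence.

## 1 Introduction

For $t\in[0,1]$ let $X_t$ be an $\mathbb R^d$-valued random variable with known law, and let $Y_t=m(t,X_t)$ for a measurable function $m$ that is expensive to evaluate. Fix $\alpha\in(0,1)$ and write
$$G_t(y)=\mathbf P(Y_t\le y),\qquad q_t=\inf\{y:G_t(y)\ge\alpha\}.$$
An *estimate with budget $n$* evaluates $m$ at no more than $n$ points, which may be chosen sequentially and at random, and returns a curve $\hat q$. All other computations, including integration with respect to the laws of the $X_t$, are free. The error is $\|\hat q-q\|_\infty=\sup_t|\hat q_t-q_t|$.

Let $p>0$ and $\kappa\ge1$. A function is *$(p,\kappa)$-smooth* if its partial derivatives of orders $0,\dots,k=\lceil p\rceil-1$ are bounded by $\kappa$, and those of order $k$ are Hölder continuous with exponent $p-k$ and constant $\kappa$. We assume throughout:

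**(A1)** $\kappa^{-1}\min\{|y-q_t|,1\}\le|G_t(y)-\alpha|\le\kappa|y-q_t|$ for all $t$ and $y$.

**(A2)** The function $t\mapsto q_t$ is $(p,\kappa)$-smooth.

Estimates may depend on the parameters in our assumptions.

### 1.1 Main results

Our starting point is Theorem 2 of Heimrich, Kohler and Kristl (2020). It uses a surrogate of $m$ with error $\beta_n$ and a pilot estimate of $q$ with error $\eta_n$. Under conditions that imply (A1) and (A2) with $p\le1$, it gives the rate
$$\big((\beta_n+\eta_n)^2\log n/n\big)^{p/(2p+1)}.\tag{1}$$
With their pilot estimate and $\beta_n\le\eta_n$, this is $(\log n/n)^{p(4p+1)/(2p+1)^2}$. Their bound is never of smaller order than $n^{-p}$.

Theorem 1 determines what a surrogate alone can achieve. Under (A1) and (A2), if the surrogate has error at most $\beta_n$ outside a known set of probability at most $\beta_n$, the minimax rate is
$$\rho_n=\min\Big\{\beta_n,\ \big(\beta_n^2\log n/n\big)^{p/(2p+1)}\Big\}\tag{2}$$
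for every $p>0$. Any faster rate must therefore use more information about $m$.

Our main results, Theorems 2 and 3, use the property from which surrogates are normally obtained: smoothness of $m$, say of order $s$. We assume that $X_t$ has a bounded density on $[0,1]^d$. For $s\le1$ this density must also be bounded below. For $s>1$ the $x$-gradient of $m$ must instead be bounded away from zero near the quantile level.

We find the minimax rate for all $(d,s,p)$, up to a constant factor in general and up to a logarithmic factor in two exceptional cases. For example, if $d\ge2$, $s\ge1$ and $p\le1$, the minimax rate is
$$\sqrt{\log n}\;n^{-\frac{s+(d-1)/2}{d+1-p}}.\tag{3}$$
The best uniform approximation of such functions from $n$ values has error of order $\beta_n=n^{-s/(d+1)}$ (cf. Novak (1988)). For every $(d,s,p)$, our rate is faster by a power of $n$ than (1) and (2) with this $\beta_n$. Some exponents of $1/n$ are:

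| $(d,s,p)$ | (1), original pilot | (2) | Theorems 2 and 3 |
|---|---|---|---|
| $(2,1,1)$ | $5/9$ | $5/9$ | $3/4$ |
| $(2,2,1)$ | $5/9$ | $7/9$ | $5/4$ |
| $(2,2,1/2)$ | $3/8$ | $2/3$ | $1$ |
| $(1,2,1)$ | $5/9$ | $1$ | $2$ |

### 1.2 Discussion of related results

For a single quantile, Enss et al. (2016) analyze the quantile of a surrogate, and Kohler et al. (2018) sample from a band around a level set of the surrogate. The upper bound in Theorem 1 combines these two ideas. For $p\le1$ it is close to what one gets from (1) by using the surrogate quantile as pilot. The main new part of Theorem 1 is the lower bound.

Bernard et al. (2021) and Gu and Rey (2024) refine cubes near a level set to compute one failure probability, respectively one quantile, of a Lipschitz function. For $d\ge2$ they obtain the optimal deterministic rate $n^{-1/(d-1)}$.

Multilevel sampling for integrals that depend on a parameter goes back to Heinrich and Sindambiwe (1999). For $p=1$, (3) is their rate for one parameter and $d-1$ integration variables. Their result concerns smooth integrands, whereas ours are indicators of unknown moving sets. Refining only those samples that are close to a threshold is the selective refinement used by Elfverson, Hellman and Målqvist (2016).

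The estimate in Section 3 uses all three devices and shares its samples between time points. Our lower bounds follow Bakhvalov's method of hiding random signs in disjoint cells (cf. Novak (1988)). Lemma 2 is in the spirit of the noisy query bounds of Feige et al. (1994).

### 1.3 Outline

Section 2 treats a given surrogate and Section 3 treats smooth $m$. Section 4 contains the proofs. The letters $c$ and $C$ denote positive constants that depend at most on $\alpha,d,p,s,\kappa$ and may change from line to line.

## 2 Importance sampling with a given surrogate

Both of our estimates work on a time grid. For $\delta\in(0,1)$, the *$\delta$-grid* consists of $t_j=j/J$, $j=0,\dots,J$, where $J$ is the smallest multiple of $\lceil p\rceil$ with $J\ge\delta^{-1/p}$. Values on the grid are extended to $[0,1]$ by polynomial interpolation of degree $\lceil p\rceil$ on consecutive groups of $\lceil p\rceil$ grid intervals.

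Let $0<\beta_n\to0$. Suppose we are given a measurable set $K_n$ and a measurable function $m_n$ with
$$\sup_{t\in[0,1],\,x\in K_n}|m_n(t,x)-m(t,x)|\le\beta_n,\qquad \sup_{t\in[0,1]}\mathbf P(X_t\notin K_n)\le\beta_n.\tag{4}$$
Let $\bar q_t$ be the $\alpha$-quantile of $m_n(t,X_t)$. If $\rho_n=\beta_n$, set $\hat q=\bar q$.

Otherwise put $A=2\kappa+1$ and
$$E_t=K_n^c\cup\{x:|m_n(t,x)-\bar q_t|\le(2A+1)\beta_n\}.$$
At each point $t$ of the $\rho_n$-grid, draw $N=\lfloor n/(J+1)\rfloor$ independent points $Z_{t,i}$ from the law of $X_t$ conditioned on $E_t$. Define
$$\hat G_t(y)=\mathbf P\big(X_t\notin E_t,\ m_n(t,X_t)<\bar q_t\big)+\frac{\mathbf P(X_t\in E_t)}{N}\sum_{i=1}^N\mathbb 1_{\{m(t,Z_{t,i})\le y\}}.$$
Let $\hat q_t$ be the projection of $\inf\{y:\hat G_t(y)\ge\alpha\}$ onto $[\bar q_t-A\beta_n,\bar q_t+A\beta_n]$, and interpolate.

**Theorem 1.** *Let $p>0$, let $0<\beta_n\to0$, and define $\rho_n$ by (2). The following holds for all large $n$.*

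*(a) Under (A1), (A2) and (4), the above estimate has budget $n$ and satisfies*
$$\mathbf P(\|\hat q-q\|_\infty>C\rho_n)\le1/n.$$

*(b) Let $\kappa\ge\kappa_0(\alpha,d,p)$, let $X_t$ be uniform on $K_n=[0,1]^d$, and let $m_n(t,x)=x_1$. For every estimate with budget $n$ there is an $m$ satisfying (A1), (A2) and (4) such that*
$$\mathbf P(\|\hat q-q\|_\infty\ge c\rho_n)\ge1/2.$$

**Remark 1.** Heimrich, Kohler and Kristl assume that $Y_t$ has a density that is uniformly bounded, and is continuous and uniformly bounded below near $q_t$. They also assume, for some $p\le1$,
$$\sup_y|G_t(y)-G_{t'}(y)|\le C|t-t'|^p.\tag{5}$$
The density conditions give (A1). Then (A2) follows, for suitable $\kappa$, from
$$\kappa^{-1}\min\{|q_t-q_{t'}|,1\}\le|G_t(q_{t'})-G_{t'}(q_{t'})|.$$
Their assumptions also imply (4) with a multiple of $\beta_n+\eta_n$ in place of $\beta_n$. Thus (a) contains the rate (1), without their pilot sample or bandwidth conditions.

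**Remark 2.** For $p\le1$, the models used for Theorem 1(b) and Theorem 3 satisfy (5) and the density conditions of Remark 1. Both lower bounds therefore hold under these stronger assumptions too.

## 3 Multilevel sampling in a smooth simulation model

Let $s>0$. In addition to (A1) and (A2) we assume:

**(B1)** The function $m$ is $(s,\kappa)$-smooth on $[0,1]^{1+d}$.

**(B2)** Each $X_t$ takes values in $[0,1]^d$ and has a density $f(t,\cdot)\le\kappa$.

**(B3)** If $s\le1$, then $f\ge1/\kappa$ on $[0,1]^{1+d}$. If $s>1$, then $\|\nabla_xm(t,x)\|\ge1/\kappa$ whenever $|m(t,x)-q_t|\le1/\kappa$.

No continuity of $f$ is required in either variable.

Fix a small $\delta>0$ and use the $\delta$-grid. Put $h_\ell=2^{-\ell}$, and let $\Lambda$ be the largest $\ell$ with $h_\ell^s\ge\delta$. For $\ell=0,\dots,\Lambda$ take nested partitions of $[0,1]^{1+d}$ into dyadic cubes $I\times B$ of side $h_\ell$, where $I$ is the time interval. On each cube let $m^{(\ell)}$ be the tensor product polynomial of degree $\lceil s\rceil$ that interpolates $m$ at equidistant nodes. By Lemma 1 below, there is a constant $A_0\ge1$ with
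$$|m^{(\ell)}-m|\le\varepsilon_\ell:=A_0h_\ell^s.$$
We will compute $m^{(\ell)}$ only on selected cubes.

Set $F_\ell(t,y)=\mathbf P(m^{(\ell)}(t,X_t)\le y)$ and, for $\ell\ge1$,
$$D_\ell(t,y,B)=h_\ell^{-d}\int_B\big(\mathbb 1_{\{m^{(\ell)}(t,x)\le y\}}-\mathbb 1_{\{m^{(\ell-1)}(t,x)\le y\}}\big)f(t,x)\,dx.\tag{6}$$
The average of (6) over all $B$ of side $h_\ell$ is $F_\ell(t,y)-F_{\ell-1}(t,y)$.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]^d$, and let $N_1\ge\dots\ge N_\Lambda$ be sample sizes. If $N_\ell\ge h_\ell^{-d}$, let $\hat D_\ell(t,y)$ be the average of (6) over all $B$. Otherwise, average over the cubes containing $U_1,\dots,U_{N_\ell}$, counted with multiplicity. Write $\mathcal B_\ell$ for the set of cubes used, and put
$$\hat F_\ell=F_0+\hat D_1+\dots+\hat D_\ell.$$

At each grid point we successively discard candidates for the quantile:
$$\mathcal Y_{0,j}=\delta\mathbb Z\cap[-\kappa-1,\kappa+1],\qquad \mathcal Y_{\ell,j}=\{y\in\mathcal Y_{\ell-1,j}:|\hat F_\ell(t_j,y)-\alpha|\le3\kappa\varepsilon_\ell\}.$$
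Set $\hat q_{t_j}=\min\mathcal Y_{\Lambda,j}$, or $0$ if this set is empty, and interpolate.

It remains to say where $m$ is evaluated. At stage $0$ we compute $m^{(0)}$. Call $(j,y,x)$ *open at stage $\ell\ge1$* if $y\in\mathcal Y_{\ell-1,j}$ and
$$|m^{(k)}(t_j,x)-y|\le2\varepsilon_k\quad\text{for all }k<\ell.$$
At stage $\ell$ we compute $m^{(\ell)}$ on those cubes $I\times B$ with $B\in\mathcal B_\ell$ that contain $(t_j,x)$ for some open triple. If the budget would be exceeded, we stop and return $0$.

To state the rate, put
$$\bar s=\min\{s,1\},\quad r=\min\{p,s,1\},\quad\mu=\max\{p,s\},\quad a=s+\frac{d-\bar s}{2},\quad\nu=\frac{d-\bar s}{a},$$
and define $\psi_n$ by the following four cases, which cover all parameters.

| Case | Parameters | $\psi_n$ |
|---|---|---|
| I | $d=1,\ s\ge1$ | $n^{-\mu/(2-r)}$ |
| II | $d>\bar s,\ p<a,\ s+r\ge1$ | $\sqrt{\log n}\;n^{-a/(d+1-r)}$ |
| III | $d>\bar s,\ p<a,\ s+r<1$ | $(\log n/n)^{\mu/(2\mu+1-s-r)}$ |
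| IV | $d>\bar s,\ p\ge a$ | $\big((\log n)^{\nu/2}/n\big)^{p/(1+p\nu)}$ |

Call the parameters *exceptional* in case I with $p>s$, and in case II with $s+r=1$.

**Theorem 2.** *Let $d\in\mathbb N$ and $s,p>0$, and assume (A1), (A2) and (B1)–(B3). For all large $n$ one can choose $\delta$ and $N_1,\dots,N_\Lambda$, depending only on $n,\alpha,d,p,s,\kappa$, so that the above estimate with budget $n$ satisfies*
$$\mathbf P(\|\hat q-q\|_\infty>C\psi_{n'})\le1/n.$$
*Here $n'=\lfloor n/(\log n)^3\rfloor$ for exceptional parameters, and $n'=n$ otherwise.*

**Theorem 3.** *Let $d\in\mathbb N$, $s,p>0$ and $\kappa\ge\kappa_0(\alpha,d,p,s)$. For all large $n$ there are input densities $f$ with the following property. For every estimate with budget $n$, which may depend on $f$, there is an $m$ such that (A1), (A2) and (B1)–(B3) hold and*
$$\mathbf P(\|\hat q-q\|_\infty\ge c\psi_n)\ge1/2.$$
*If $p\ge\bar s$, one can take $f\equiv1$.*

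**Remark 3.** By Lemma 5(c), the exponent of $1/n$ in $\psi_n$ is at least
$$\max\Big\{\frac{s}{d+1-r},\ \frac{p}{2p+1}\Big(1+\frac{2s}{d+1-r}\Big)\Big\}.$$
The exponent in (2) with $\beta_n=n^{-s/(d+1)}$ is the same expression with $r$ replaced by $0$. So the gain is a power of $n$ for all parameters.

**Remark 4.** For exceptional parameters, Theorems 2 and 3 determine the optimal power of $n$, but not the power of $\log n$.

## 4 Proofs

### 4.1 Preliminaries

**Lemma 1.** *Let $\varphi$ be $(p,\kappa)$-smooth on a cube of side $h\le1$. Form the tensor product interpolant of degree $\lceil p\rceil$ at equidistant nodes, from values with errors at most $\delta$. It differs from $\varphi$ on the cube by at most $C(h^p+\delta)$.*

**Proof.** A Taylor polynomial approximates $\varphi$ within $Ch^p$ and is reproduced by interpolation. The supremum norm of the interpolation operator does not depend on $h$. □

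In particular, on the $\delta$-grid we have
$$\|\hat q-q\|_\infty\le C\big(\delta+\max_j|\hat q_{t_j}-q_{t_j}|\big).\tag{7}$$

The next two lemmas serve both lower bounds.

**Lemma 2.** *Consider arrays $\xi$ consisting of $T\ge e^{32}$ blocks of $M$ signs $\pm1$, with block means $\bar\xi_k$. Suppose that*
$$0<\theta\le\tfrac12,\qquad M\theta^2\ge16\log T,\qquad n\le\frac{T\log T}{96\,\theta^2}.$$
*Let a sequential randomized procedure inspect at most $n$ signs and return $\hat\xi_1,\dots,\hat\xi_T$. Then there is an array with $\max_k|\bar\xi_k|\le2\theta$ for which*
$$\mathbf P\big(\max_k|\hat\xi_k-\bar\xi_k|\ge\theta/2\big)\ge1/2.$$

**Proof.** Draw independent uniform signs $\omega_1,\dots,\omega_T$. Given these, draw the entries of $\xi$ independently, with mean $\theta\omega_k$ in block $k$. By Hoeffding's inequality, the event
$$\mathcal E=\{\max_k|\bar\xi_k-\theta\omega_k|\le\theta/2\}$$
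has probability at least $1-2Te^{-M\theta^2/8}\ge1-2/T$. On $\mathcal E$, estimates with all errors below $\theta/2$ reveal $\omega$ through their signs. By averaging, it suffices to show that no procedure recovers $\omega$ with probability above $1/4$.

We may assume that the procedure is deterministic and inspects no entry twice. Let $Z_k$ be the sum of the inspected entries in block $k$, and put $\gamma=\log\frac{1+\theta}{1-\theta}\le3\theta$. The likelihood factorizes over the blocks. Given the observations, the $\omega_k$ are therefore independent with odds $e^{\gamma Z_k}$. The conditional probability of recovering $\omega$ is at most $\prod_k(1-\pi_k)$, where
$$\pi_k=(1+e^{\gamma|Z_k|})^{-1}\ge\tfrac12e^{-\gamma|Z_k|}.$$

Given $\omega$ and the past, a fresh entry of block $k$ has mean $\theta\omega_k$. Hence $\mathbf E\sum_k\omega_kZ_k\le\theta n$. Given the observations, the mean of $\gamma\omega_kZ_k$ is $\gamma|Z_k|(1-2\pi_k)\ge\gamma|Z_k|-1$. Together these give
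$$\mathbf E\sum_k\gamma|Z_k|\le3\theta^2n+T\le\frac{T\log T}{16}.$$
With probability at least $7/8$, the average of the $\gamma|Z_k|$ is thus at most $\frac12\log T$. On this event Jensen's inequality yields $\sum_k\pi_k\ge\sqrt T/2$. The probability of recovering $\omega$ is at most $1/8+e^{-\sqrt T/2}\le1/4$. □

We now encode sign arrays in simulation models.

Fix a $C^\infty$ function $\phi$ with $0\le\phi\le1$ that equals $1$ on $[1/3,2/3]$ and vanishes outside $[1/6,5/6]$. Put $z_0=1/(2\|\phi'\|_\infty)\le1/12$. For $|z|\le z_0$, let $V(\cdot,z)$ be the inverse of the increasing bijection $v\mapsto v-z\phi(v)$ of $[0,1]$. Then $V$ is $C^\infty$ in $(u,z)$, it equals $u$ for $u\notin[1/6,5/6]$, and
$$V(u,z)-u=z\phi(V(u,z)),\qquad\partial_uV\ge\tfrac23,\qquad\operatorname{vol}\{u:V(u,z)\le v\}=v-z\phi(v).\tag{8}$$
Also fix a continuous function $\chi$ on $[0,1]$ that vanishes near $\alpha$ and satisfies $\int_0^\alpha\chi=-1$ and $\int_\alpha^1\chi=1$.

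The parameters of the construction are positive integers $S,R,H$, a positive odd integer $K$, a width $W>0$ and an amplitude $b\in(0,z_0]$. Put $\tau=1/S$ and
$$w(t)=(R-1)W\sin^2(3\pi t/\tau),\qquad f(t,x)=1+w(t)\chi(x_1).$$
For $k=0,\dots,R-1$ let $y_k=\alpha+(k-\frac12)W$ and $\mathcal I_k=[y_k,y_k+W]$. We take $RW$ so small that $\frac12\le f\le\frac32$ and that all $\mathcal I_k$ lie in an interval around $\alpha$ on which $\chi$ vanishes.

Divide time into $S$ equal windows, each $\mathcal I_k$ into $K$ equal pieces, and $[0,1]^{d-1}$ into $H^{d-1}$ equal cubes. A *cell* is the product of a window, a piece and a cube. The $M=KH^{d-1}$ cells belonging to window $i$ and to $\mathcal I_k$ form the block $(i,k)$. There are $T=SR$ blocks.

On each cell use affine coordinates $(t',u,x_2',\dots,x_d')\in[0,1]^{1+d}$. Within each $\mathcal I_k$, the coordinate $u$ increases with $x_1$ on the odd-numbered pieces and decreases on the even-numbered ones. Assign a sign $\xi_Q$ to each cell $Q$. On a cell $Q$ of block $(i,k)$, define
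$$m_\xi(t,x)=y_k+W\,V\Big(u,\ \xi_Q\,b\,\phi(t')\prod_{l=2}^d\phi(x_l')\Big).$$
Outside the cells set $m_\xi(t,x)=x_1$. Finally, put $\Delta=Wb(\int\phi)^{d-1}$.

**Lemma 3.** *In this model the following holds.*

*(a) Each $Y_t$ has a density on $[0,1]$ that is continuous with values in $[\frac12,\frac32]$. In particular, (A1) holds for $\kappa\ge\kappa_0$.*

*(b) Suppose that $\Delta\max_{i,k}|\bar\xi_{ik}|\le\tau^p$. Suppose also that either $R=1$, or $p<1$ and $RW\le\tau^p$. Then (A2) holds for $\kappa\ge\kappa_0$, and (5) holds if $p\le1$.*

*(c) An estimate with budget $n$ yields a procedure that inspects at most $n$ signs and estimates all block means within $\|\hat q-q\|_\infty/\Delta$.*

**Proof.** The function $m_\xi(t,\cdot)$ maps $\{x_1\in\mathcal I_k\}$ into $\mathcal I_k$, and $f=1$ on this set. Let $t$ lie in window $i$, and let $y=y_k+Wv$ with $v\in[0,1]$. Integrating the last identity in (8) over the cells of block $(i,k)$ gives
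$$G_t(y)=y+w(t)\int_0^y\chi-\Delta\,\bar\xi_{ik}\,\phi(t')\,\phi(v).\tag{9}$$
For all other $y\in[0,1]$, (9) holds without its last term. Differentiation in $y$ proves (a).

If $R=1$, then $w=0$. Since $\Delta\le W/12$, (9) gives $q_t=\alpha+\Delta\bar\xi_{i0}\phi(t')$. The $j$-th derivative of $q-\alpha$ is bounded by $C\tau^{p-j}$ for $j\le\lceil p\rceil$. Treating increments shorter and longer than $\tau$ separately gives (A2).

If $p\le1$, then under either alternative in (b), (9) gives
$$|G_{t_1}(y)-G_{t_2}(y)|\le C\tau^p\min\{1,|t_1-t_2|/\tau\}\le C|t_1-t_2|^p.$$
This is (5), and together with (a) it implies (A2). This proves (b).

For each block $(i,k)$ there is a time $t$ in window $i$ with $t'\in[1/3,1/2]$ and $w(t)=kW$. At this time (9) gives
$$q_t=\alpha+kW+\Delta\bar\xi_{ik}.$$
Each value of $m_\xi$ depends on at most one sign, and $f$ depends on none. This proves (c). □

### 4.2 Proof of Theorem 1

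Write $\beta=\beta_n$, and let $n$ be so large that $A\beta\le1$.

*First step: the surrogate quantile.* By (4), the distribution function $\bar G_t$ of $m_n(t,X_t)$ satisfies
$$G_t(y-\beta)-\beta\le\bar G_t(y)\le G_t(y+\beta)+\beta.$$
With (A1) this gives $\bar G_t(q_t-A\beta)<\alpha<\bar G_t(q_t+A\beta)$. Hence $|\bar q_t-q_t|\le A\beta$ for all $t$. This proves (a) when $\rho_n=\beta$.

*Second step: the sampling error.* Let $\rho_n<\beta$. Then
$$n\rho_n^{1/p}=\beta^2\rho_n^{-2}\log n\ge\log n.$$
For large $n$ it follows that $J+1\le n$ and $N\ge c\beta^2\rho_n^{-2}\log n$. By the first step,
$$\{x:|m(t,x)-q_t|\le\beta\}\subset E_t\subset K_n^c\cup\{x:|m(t,x)-q_t|\le(3A+2)\beta\}.$$
Thus $0<\mathbf P(X_t\in E_t)\le C\beta$.

Let $|y-q_t|\le A\beta$, so that $|y-\bar q_t|\le2A\beta$. For $x\notin E_t$, we then have $m(t,x)\le y$ exactly when $m_n(t,x)<\bar q_t$. Therefore $\mathbf E\hat G_t(y)=G_t(y)$.

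Put $\delta=\lambda\rho_n$ for a large constant $\lambda$. If $\delta>A\beta$, the projection ensures $|\hat q_t-q_t|\le2\delta$ at every grid point.

If $\delta\le A\beta$, apply Hoeffding's inequality at $y=q_t\pm\delta$, where $|G_t(y)-\alpha|\ge\delta/\kappa$. The projection does not increase the error, so at each grid point
$$\mathbf P(|\hat q_t-q_t|>\delta)\le2\exp(-cN\delta^2/\beta^2)\le2n^{-c\lambda^2}.$$
A union bound and (7) complete the proof of (a).

*Third step: the lower bound.* Now put $\delta=\lambda\rho_n$ for a small constant $\lambda\le1$. Use the model of Lemma 3 with
$$R=H=1,\quad W=\beta,\quad b=z_0,\quad S=T=\lfloor\delta^{-1/p}\rfloor.$$
Set $\theta=\delta/(2\beta)\le1/2$, and choose $K$ so large that $M\theta^2\ge16\log T$. Then $f\equiv1$ and $|m_\xi-x_1|\le\beta$, so (4) holds. Since $2\theta\Delta\le\delta\le\tau^p$, all arrays with block means bounded by $2\theta$ in absolute value satisfy (A1) and (A2).

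By (2), $\log T\ge c\log n$ and
$$T\theta^{-2}\log T\ge c\beta^2\delta^{-2-1/p}\log n\ge c\lambda^{-2-1/p}n.$$
For small $\lambda$, Lemma 2 applies. By Lemma 3(c), for one of these arrays the error is at least $\Delta\theta/2\ge c\delta$ with probability at least $1/2$. □

### 4.3 Proof of Theorem 2

We begin with a geometric lemma.

**Lemma 4.** *Assume (A1) and (B1)–(B3). For all $t$ and $u>0$, the set $\Gamma_{t,u}=\{x\in[0,1]^d:|m(t,x)-q_t|\le u\}$ has volume at most $Cu$. If $s>1$, its intersection with any cube $B\subset[0,1]^d$ of side $h$ has volume at most $Ch^{d-1}u$.*

**Proof.** For $s\le1$, the volume is at most $\kappa\,\mathbf P(|Y_t-q_t|\le u)\le2\kappa^2u$.

For $s>1$ it suffices to prove the second assertion, which is trivial when $u>1/\kappa$. Divide $B$ into a bounded number of subcubes on which each first partial derivative of $m(t,\cdot)$ varies by at most $1/(2\kappa\sqrt d)$. Suppose $u\le1/\kappa$ and a subcube meets $\Gamma_{t,u}$. By (B3), one partial derivative has constant sign and modulus at least $1/(2\kappa\sqrt d)$ on that subcube. Fubini's theorem gives the bound. □

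Put $L=\log(1/\delta)$ and $\sigma=2s-\bar s$, so that $d+\sigma=2a$. The cost at mesh size $h$ will be governed by
$$\Phi(h)=\min\{h^{-1},\delta^{-1/p}\}\cdot h^r\cdot\min\{h^{-d},h^\sigma L/\delta^2\}.$$
The two terms in the last minimum agree at $h_\circ=(\delta/\sqrt L)^{1/a}$. Let $\Phi^*(\delta)$ be the maximum of $\Phi$ on $[\delta^{1/s},1]$.

**Lemma 5.** *For small $\delta$ the following holds.*

*(a) The maximum is attained at the following point $h_*$.*

| Case | $h_*$ | $\Phi^*(\delta)$ |
|---|---|---|
| I | $\delta^{1/s}$ | $\delta^{-(2-r)/\mu}$ |
| II | $h_\circ$ | $(\sqrt L/\delta)^{(d+1-r)/a}$ |
| III | $\delta^{1/\mu}$ | $L\,\delta^{-2-(1-s-r)/\mu}$ |
| IV | $h_\circ$ | $\delta^{-1/p}(\sqrt L/\delta)^{\nu}$ |

*In cases II–IV, $h_*\le h_\circ$. Writing $\Phi^*(\delta)=\delta^{-\gamma_1}L^{\gamma_2}$, we have for every fixed $\lambda>0$*
$$\Phi^*(\lambda\psi_n)/n\to\lambda^{-\gamma_1}\gamma_1^{-\gamma_2}\qquad(n\to\infty).\tag{10}$$

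*(b) For nonexceptional parameters there is a constant $\eta\in(0,\sigma]$ such that, on $[\delta^{1/s},1]$,*
$$\Phi(h)\le\Phi^*(\delta)\min\{h/h_*,h_*/h\}^\eta.$$

*(c) With $d'=d+1-r$, we have $\gamma_1\le d'/s$ and $\gamma_1\le(2+1/p)\,d'/(d'+2s)$.*

**Proof.** As a function of $\log h$, the function $\log\Phi$ is concave and piecewise linear, with these slopes:

| | $h>h_\circ$ | $h<h_\circ$ |
|---|---|---|
| $h>\delta^{1/p}$ | $r-1-d$ | $r-1+\sigma$ |
| $h<\delta^{1/p}$ | $r-d$ | $r+\sigma$ |

The slope $r-1+\sigma$ has the sign of $s+r-1$.

In case I we have $a=s$, so $h_\circ<\delta^{1/s}$ and only the first column occurs. A zero slope occurs only if $p>s$.

In the other cases $a>s$, so $h_\circ>\delta^{1/s}$, and $r-d<0$. Moreover, $h_\circ>\delta^{1/p}$ exactly when $p<a$. A zero slope occurs only if $p<a$ and $s+r=1$.

The signs of the slopes now give the stated $h_*$ and prove (b). Substitution gives $\Phi^*$; in case IV we use $r=\bar s$. In every case $\psi_n=((\log n)^{\gamma_2}/n)^{1/\gamma_1}$, which gives (10).

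For (c), we claim that on $[\delta^{1/s},1]$
$$\Phi(h)\le h^{-d'}\qquad\text{and}\qquad\Phi(h)\le L\delta^{-2-1/p}h^{2s}.$$
The first bound is immediate, and so is the second when $p\ge\bar s$. If $p<\bar s$, then $p(1+\bar s-p)\le\bar s\le s$. Hence $h^{-(1+\bar s-p)}\le\delta^{-1/p}$, which gives the second bound.

The first bound yields $\gamma_1\le d'/s$. The geometric mean of the two bounds, with weights proportional to $2s$ and $d'$, yields the other inequality. □

**Proof of Theorem 2.** For nonexceptional parameters set
$$\varrho_\ell=\min\{h_\ell/h_*,h_*/h_\ell\},\qquad\delta_\ell=\tfrac12(1-2^{-\eta/4})\,\varrho_\ell^{\eta/4}\,\delta.$$
For exceptional parameters set $\delta_\ell=\delta/\Lambda$. In both cases $\sum_{\ell=1}^\Lambda\delta_\ell\le\delta$. For a large constant $A_1$, put
$$N_\ell=\lceil A_1h_\ell^\sigma L/\delta_\ell^2\rceil.$$
These numbers are nonincreasing, because $\eta\le\sigma$ and $\varrho_{\ell+1}\ge\varrho_\ell/2$. Since $r+\sigma\le2s$ and $h_\ell^s\ge\delta$, we also have
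$$h_\ell^rN_\ell\ge A_1L,\qquad N_\ell\le2A_1h_\ell^\sigma L/\delta_\ell^2.\tag{11}$$
Until the last step we ignore the stopping rule.

*First step: the evaluations suffice to compute the estimate.* Since $N_\ell$ is nonincreasing, every ancestor of a cube in $\mathcal B_\ell$ at a level $k\ge1$ belongs to $\mathcal B_k$.

Let $x\in B\in\mathcal B_\ell$ and $y\in\mathcal Y_{\ell-1,j}$. If $(j,y,x)$ is open at a stage $k\le\ell$, then $m^{(k)}(t_j,x)$ is computed at that stage. By induction on $k$, we can therefore decide before stage $\ell$ whether the triple is open at stage $\ell$.

If it is open, both indicators in (6) are available after stage $\ell$. If it is not, then $|m^{(k)}(t_j,x)-y|>2\varepsilon_k$ for some $k<\ell$. Both $m^{(\ell-1)}$ and $m^{(\ell)}$ are within $2\varepsilon_k$ of $m^{(k)}$, so the two indicators agree. Thus $\hat D_\ell(t_j,y)$ can be computed for every $y\in\mathcal Y_{\ell-1,j}$.

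*Second step: concentration.* Fix $\ell\ge1$, $t$ and $y$ with
$$|y-q_t|\le13\kappa^3\varepsilon_{\ell-1}.\tag{12}$$
The integrand in (6) vanishes unless $|m(t,x)-q_t|\le Ch_\ell^s$. By (B2), and by Lemma 4 if $s>1$,
$$|D_\ell(t,y,B)|\le Ch_\ell^{s-\bar s}.$$
By (A1), the average of $|D_\ell(t,y,B)|$ over all $B$ is at most $Ch_\ell^s$. The average of its square is therefore at most $Ch_\ell^\sigma$. Since $h_\ell^{s-\bar s}\delta_\ell\le h_\ell^\sigma$, Bernstein's inequality gives
$$\mathbf P\big(|\hat D_\ell-(F_\ell-F_{\ell-1})|(t,y)>\delta_\ell\big)\le2\exp(-cN_\ell\delta_\ell^2/h_\ell^\sigma)\le2\delta^{cA_1}.$$
When all cubes are used, the deviation is zero.

Let $\Omega_1$ be the event that the deviation is at most $\delta_\ell$ for all $\ell$, all grid points $t_j$, and all $y\in\mathcal Y_{0,j}$ satisfying (12). This is a deterministic collection of at most $\delta^{-C}$ triples. Hence $\mathbf P(\Omega_1^c)\le\frac12\delta^{\gamma_1+1}$ for large $A_1$.

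*Third step: accuracy.* Fix $j$ and omit $t_j$ from the notation. Choose $y^*\in\mathcal Y_{0,j}$ with $|y^*-q|\le\delta$. We show by induction that on $\Omega_1$
$$y^*\in\mathcal Y_{\ell,j}\subset[q-13\kappa^3\varepsilon_\ell,\ q+13\kappa^3\varepsilon_\ell].\tag{13}$$
All candidates are within $3\kappa$ of $q$, so (13) holds for $\ell=0$.

Suppose (13) holds at all levels below $\ell$. Each $y\in\mathcal Y_{\ell-1,j}$ then satisfies (12) at the levels $1,\dots,\ell$. Consequently
$$|\hat F_\ell(y)-F_\ell(y)|\le\delta\le\varepsilon_\ell.$$
In addition,
$$G(y-\varepsilon_\ell)\le F_\ell(y)\le G(y+\varepsilon_\ell).$$
By (A1), $|F_\ell(y^*)-\alpha|\le2\kappa\varepsilon_\ell$, so $y^*$ is retained.

If a candidate $y>q+\varepsilon_\ell$ is retained, then $G(y-\varepsilon_\ell)\le\alpha+4\kappa\varepsilon_\ell$. Using (A1) again,
$$y-\varepsilon_\ell-q\le3\kappa\min\{y-\varepsilon_\ell-q,1\}\le12\kappa^3\varepsilon_\ell.$$
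The case $y<q-\varepsilon_\ell$ is symmetric. This proves (13). Since $\varepsilon_\Lambda\le C\delta$, (7) gives $\|\hat q-q\|_\infty\le C\delta$ on $\Omega_1$.

*Fourth step: the number of evaluations.* Suppose that $\Omega_1$ holds and that $m^{(\ell)}$ is computed on $I\times B$, where $\ell\ge1$. By (13) and the definition of an open triple, this cube contains a point $(t_j,x)$ with $|m(t_j,x)-q_{t_j}|\le Ch_\ell^s$.

Both $m$ and $q$ vary by at most $Ch_\ell^r$ on the cube. If $t_I$ is the left endpoint of $I$, it follows that $B$ lies in the deterministic set
$$\Gamma_I:=\Gamma_{t_I,\,Ch_\ell^r}.$$
By Lemma 4, $\operatorname{vol}\Gamma_I\le C_1h_\ell^r$ for a constant $C_1\ge1$.

If all cubes are used at level $\ell$, at most $C_1h_\ell^{r-d}$ of them lie in $\Gamma_I$. Otherwise, the number of cubes of $\mathcal B_\ell$ in $\Gamma_I$ is at most $\#\{i\le N_\ell:U_i\in\Gamma_I\}$. By the Chernoff bound and (11), this count exceeds $2C_1h_\ell^rN_\ell$ with probability at most $\delta^{A_1/3}$.

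There are at most $2\delta^{-1/s}$ pairs $(\ell,I)$. For large $A_1$, all these count bounds therefore hold on an event $\Omega_2$ with $\mathbf P(\Omega_2^c)\le\frac12\delta^{\gamma_1+1}$.

At level $\ell$, at most $\min\{h_\ell^{-1},J+1\}$ intervals $I$ contain a grid point. On $\Omega_1\cap\Omega_2$, the number of evaluations is thus at most
$$C+C\sum_{\ell=1}^\Lambda\min\{h_\ell^{-1},J+1\}\,h_\ell^r\min\{h_\ell^{-d},N_\ell\}\le C+C\sum_{\ell=1}^\Lambda(\delta/\delta_\ell)^2\,\Phi(h_\ell).$$
For nonexceptional parameters, Lemma 5(b) bounds the last sum by $C\Phi^*(\delta)\sum_\ell\varrho_\ell^{\eta/2}\le C\Phi^*(\delta)$. For exceptional parameters it is at most $\Lambda^3\Phi^*(\delta)\le CL^3\Phi^*(\delta)$.

*Fifth step: the choice of $\delta$.* Put $\delta=\lambda\psi_{n'}$ for a large constant $\lambda$. By (10), for large $n$ the budget is not exceeded on $\Omega_1\cap\Omega_2$. The complement of this event has probability at most $\delta^{\gamma_1+1}\le1/n$. The third step now gives the assertion. □

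### 4.4 Proof of Theorem 3

We show that, for small $\delta$, any budget $n\le c\Phi^*(\delta)$ leaves an error of at least $c\delta$ with probability at least $1/2$ in some admissible model. By (10), the theorem then follows by taking for $\delta$ a small multiple of $\psi_n$.

*First step: the parameters.* Put $h=\lambda h_*$, with a constant $\lambda\in(0,1]$ to be chosen. In the model of Lemma 3, let $K$ be the largest odd integer not exceeding $h^{\bar s-1}$, and set
$$S=\lfloor\min\{h_*^{-1},\delta^{-1/p}\}\rfloor,\quad R=\lfloor h_*^{r-\bar s}\rfloor,\quad H=\lfloor1/h\rfloor,\quad W=Kh,\quad b=z_0h^{s-\bar s}.$$
Then $h^{\bar s}/3\le W\le h^{\bar s}$, and $RW\le h_*^r$ tends to zero with $\delta$. With constants independent of $\lambda$,
$$\tau\ge h_*,\qquad\tau^p\ge\delta,\qquad ch^s\le\Delta\le h_*^s,\qquad M\ge ch^{\bar s-d},\tag{14}$$
$$T\ge\tfrac14\min\{h_*^{-1},\delta^{-1/p}\}\,h_*^{r-\bar s},\qquad cL\le\log T\le CL.\tag{15}$$
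If $p\ge\bar s$, then $R=1$ and $f\equiv1$. If $R>1$, then $r=p<1$ and $RW\le\tau^p$. By Lemma 3, (A1) and (A2) hold whenever
$$\Delta\max_{i,k}|\bar\xi_{ik}|\le\delta.\tag{16}$$

*Second step: conditions (B1)–(B3).* Let $\zeta(x_1)$ be the function obtained from $m_\xi$ by setting $b=0$. It is continuous because $K$ is odd. If $s\ge1$, then $K=1$ and $\zeta(x_1)=x_1$. If $s<1$, then
$$|\zeta(x)-\zeta(\tilde x)|\le\min\{K|x-\tilde x|,\ |x-\tilde x|+2W\}\le3|x-\tilde x|^s.$$
Here the first term is used for $|x-\tilde x|\le h$ and the second otherwise.

By (8), on each cell $m_\xi-\zeta$ equals $Wb$ times a function of the local coordinates. This function has uniformly bounded derivatives up to order $\lceil s\rceil$ and vanishes near the boundary of the cell. All cell sides are at least $h$, and $Wb\le h^s$. So the derivatives of $m_\xi-\zeta$ of order $j\le\lceil s\rceil$ are bounded by $Ch^{s-j}$. Treating increments shorter and longer than $h$ separately gives (B1) for $\kappa\ge\kappa_0$.

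Conditions (B2) and (B3) follow from $\frac12\le f\le\frac32$ and, for $s>1$, from $\partial_{x_1}m_\xi\ge2/3$.

*Third step: case I.* Take $\lambda=1$. Here $M=1$ and $h_*^s=\delta$, so every array satisfies (16). By (15), $T\ge\Phi^*(\delta)/4$.

Let $n<T$, and draw the signs independently and uniformly. Some sign is not inspected, and its estimate has error at least $1$ with conditional probability at least $1/2$. By averaging and Lemma 3(c), for some array $\|\hat q-q\|_\infty\ge\Delta\ge c\delta$ with probability at least $1/2$.

*Fourth step: cases II–IV.* Put $\theta=\delta/(2h_*^s)\le1/2$. Since $h_*\le h_\circ$, the definition of $\Phi$ and (15) give
$$\frac{L}{4\theta^2}\le h_*^{\bar s-d},\qquad\Phi^*(\delta)=\min\{h_*^{-1},\delta^{-1/p}\}\,h_*^{r-\bar s}\,\frac{L}{4\theta^2}\le\frac{C\,T\log T}{\theta^2}.$$
By (14), $M\theta^2\ge c\lambda^{\bar s-d}L$. As $d>\bar s$, we can fix $\lambda$ so small that $M\theta^2\ge16\log T$.

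Lemma 2 now applies whenever $n\le c\Phi^*(\delta)$. The array it provides satisfies (16), because $2\theta\Delta\le\delta$. By Lemma 3(c) and (14), for this array
$$\|\hat q-q\|_\infty\ge\Delta\theta/2\ge c\lambda^s\delta$$
with probability at least $1/2$. □

## References

[1] Bernard, L., Cohen, A., Guyader, A. and Malrieu, F. (2021). Recursive estimation of a failure probability for a Lipschitz function. arXiv:2107.13369.

[2] Elfverson, D., Hellman, F. and Målqvist, A. (2016). A multilevel Monte Carlo method for computing failure probabilities. *SIAM/ASA Journal on Uncertainty Quantification*, **4**, pp. 312–330.

[3] Enss, G. C., Kohler, M., Krzyżak, A. and Platz, R. (2016). Nonparametric quantile estimation based on surrogate models. *IEEE Transactions on Information Theory*, **62**, pp. 5727–5739.

[4] Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, **23**, pp. 1001–1018.

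[5] Gu, Y. and Rey, C. (2024). Deterministic computation of quantiles in a Lipschitz framework. arXiv:2405.10638.

[6] Heimrich, F., Kohler, M. and Kristl, L. (2020). Nonparametric estimation of time-dependent quantiles in a simulation model. *Statistica Sinica*, **30**, pp. 135–151. Statements are cited from the preprint of February 14, 2017.

[7] Heinrich, S. and Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. *Journal of Complexity*, **15**, pp. 317–341.

[8] Kohler, M., Krzyżak, A., Tent, R. and Walk, H. (2018). Nonparametric quantile estimation using importance sampling. *Annals of the Institute of Statistical Mathematics*, **70**, pp. 439–465.

[9] Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis.* Lecture Notes in Mathematics 1349, Springer, Berlin.
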